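\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,amsfonts,geometry}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\minrk}{\operatorname{minrk}}
\newcommand{\dg}{\trianglerighteq}

\title{Shannon Capacity Relative to Haemers Graphs:\\ An Exact Formula and Its Consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hales proved that the fractional packing number $\alpha^*(G)$ is the largest factor by which a strong product with $G$ can increase an independence number. The corresponding quantity for the Shannon capacity $\Theta$ is
\begin{equation*}
\Theta^*(G)=\sup_W\frac{\Theta(G\boxtimes W)}{\Theta(W)}\le \alpha^*(G).
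\end{equation*}
Fix a finite field, and let $W_k$ be the universal graph of Haemers rank $k$ over it. For every graph $G$ we prove that $\Theta(G\boxtimes W_k)/\Theta(W_k)$ converges, and we identify the limit. It is the regularized Haemers bound of $G$, with matrix rank replaced by arbitrary Sylvester rank functions. It is also the least value at $G$ of any submultiplicative improvement of the Haemers bound.

The limit is at least the linear programming bound that Shannon's entropy inequalities give for index coding on $G$. Hence $\Theta^*(G)=\alpha^*(G)$ whenever that bound equals $\alpha^*(G)$. The Petersen graph, whose capacity and Lov\'asz number are $4$, has $\Theta^*=5$, and almost all cubic graphs have $\Theta^*=(1-o(1))\alpha^*$. Whether $\Theta^*=\alpha^*$ for all graphs remains open.
\end{abstract}

\section{Introduction}
The Shannon capacity $\Theta(G)$ measures the zero-error rate of a channel with confusability graph $G$ \cite{shannon}. It is neither multiplicative \cite{haemers} nor additive \cite{alon}, so the worth of a channel depends on the channels used alongside it. To compare two graphs in every such context, one needs the \emph{relative capacity}
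\[
\Theta^*(G|H)=\sup_W\frac{\Theta(G\boxtimes W)}{\Theta(H\boxtimes W)} .
\]
The relative fractional packing number $\alpha^*(G|H)$ of Alipour and Gohari \cite{ag} is the same supremum with independence numbers in place of capacities, and it bounds $\Theta^*(G|H)$ from above. Taziki \cite{taziki} calculated it for pairs of cycles, studied when it is at most one, and asked how auxiliary graphs $W$ could be constructed from the solutions of optimization problems. We ask how much of this upper bound capacities can attain.

The difficulty is already present for $\Theta^*(G)=\Theta^*(G|K_1)$, a zero-error version of the potential capacity of \cite{wy}. One needs a large code in $G\boxtimes W$ together with an upper bound on all powers of $W$. The method of Haemers \cite{haemers} and Alon \cite{alon} takes $W$ to be the complement of $G$, and applies when that complement has small Haemers rank. Ac\'in, Duan, Roberson, Sainz and Winter \cite{adrsw} proved that $\sup_W\alpha(G\boxtimes W)/\vartheta(W)=\vartheta(G)$, where $\vartheta$ is the Lov\'asz number. This gives $\Theta^*(G)\ge\vartheta(G)$, and it determines what can be achieved when $\Theta(W)$ is bounded by Lov\'asz's method. Recently Chen et al.\ \cite[Sections 25--27]{chen} studied the optimal gain from an auxiliary channel, including exact values for graphs on a circle.

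\subsection{Our Contribution}
We determine, for every graph $G$, what can be achieved when $\Theta(W)$ is bounded by Haemers' method over a fixed finite field. One explicit sequence $W_1,W_2,\dots$, with $\Theta(W_k)=k$, serves all graphs at once. Theorem \ref{th:main} states that
\[
\lim_{k\to\infty}\frac{\Theta(G\boxtimes W_k)}{\Theta(W_k)}
=\lim_{k\to\infty}\bigl(\Theta(G\sqcup W_k)-\Theta(W_k)\bigr)=S(G),
\]
where $S(G)$ is a minimum-rank parameter defined in Section \ref{sec:prelim}. The proof converts any lower bound on the rank of matrices fitting $G$ into zero-error codes, provided that the bound follows from four standard axioms for rank. Theorem \ref{th:improve} shows that $S(G)$ is also the exact limit of submultiplicative improvements of the Haemers bound.

In Section \ref{sec:tight} we prove that every graph satisfies
\[
b_2(G)\le S(G)\le\Theta^*(G)\le\alpha^*(G),
\]
where $b_2$ is the entropy bound for index coding of Blasiak, Kleinberg and Lubetzky \cite{bkl}. Thus an impossibility proof for index coding by Shannon's inequalities yields a construction for zero-error channel coding, and Hales' theorem holds for capacities whenever $b_2(G)=\alpha^*(G)$. We calculate $\Theta^*$ for the Petersen graph and for all graphs homomorphic to $C_5$, and we find it asymptotically for random cubic graphs. We also decide for which pairs of cycles of length at least four the value of $\alpha^*(C_n|C_m)$ is sharp for capacities. In view of \cite{chen}, we claim no novelty for the value of $\Theta^*$ on a single cycle.

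We do not prove that $\Theta^*=\alpha^*$ for all graphs. Section \ref{sec:open} gives a graph on which both our method and that of \cite{adrsw} stop short of $\alpha^*$.

\section{Preliminaries}
\label{sec:prelim}
Graphs are finite, simple and nonempty. Two vertices are \emph{separated} if they are distinct and non-adjacent. Two vertices of the strong product $G\boxtimes H$ are separated exactly when they are separated in some coordinate. We write $G^n$ for the $n$th strong power, $G\sqcup H$ for the disjoint union, and $\Theta(G)=\sup_n\alpha(G^n)^{1/n}$. We write $G\le H$ if some map $V(G)\to V(H)$ takes separated pairs to separated pairs. In that case $\alpha(G\boxtimes W)\le\alpha(H\boxtimes W)$ for every $W$.

The fractional packing number $\alpha^*(G)$ is the largest total of nonnegative vertex weights that put weight at most one on each clique. Its relative version is
\[
\alpha^*(G|H)=\sup_W\frac{\alpha(G\boxtimes W)}{\alpha(H\boxtimes W)},
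\]
and Hales \cite{hales} proved that $\alpha^*(G|K_1)=\alpha^*(G)$. Replacing the factors $G$ by $H$ one at a time gives $\alpha(G^n\boxtimes W^n)\le\alpha^*(G|H)^n\alpha(H^n\boxtimes W^n)$. Therefore
\begin{equation}
\label{eq:basic}
\Theta^*(G|H)\le\alpha^*(G|H),\qquad \Theta^*(G)\le\alpha^*(G).
\end{equation}

A finite field $\F$ is fixed throughout, and the rank parameters below may depend on it. A matrix $M$ indexed by $V(G)\times V(G)$ \emph{fits} $G$ if $M_{uv}=0$ for all separated $u,v$. The Haemers bound $\minrk(G)$ is the least rank of a fitting matrix over $\F$ with ones on the diagonal. It satisfies $\Theta(G)\le\minrk(G)$ \cite{haemers}. The following graphs go back, up to complementation, to Peeters \cite{peeters}.

\begin{definition}
The \emph{Haemers graph} $W_k$ has as vertices the pairs $(a,b)\in\F^k\times\F^k$ with $a\cdot b=1$. The vertices $(a,b)$ and $(a',b')$ are separated if and only if $a\cdot b'=a'\cdot b=0$.
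\end{definition}

\begin{lemma}
\label{lem:W}
The Haemers graphs have the following properties.
\begin{enumerate}
\item $W_k^n\le W_{k^n}$.
\item For $k\ge d$, the disjoint union of $\lfloor k/d\rfloor$ copies of $W_d$ is $\le W_k$.
\item $\minrk(H)\le k$ if and only if $H\le W_k$.
\end{enumerate}
In particular, $\alpha(W_k)=\Theta(W_k)=\minrk(W_k)=k$.
\end{lemma}
\begin{proof}
For the first claim, take tensor products of the vectors. For the second, use disjoint blocks of $d$ coordinates. The third holds because the matrices of rank at most $k$ are those of the form $(a_u\cdot b_v)_{u,v}$ with $a_u,b_v\in\F^k$. The last two claims give $\alpha(W_k)\ge k\ge\minrk(W_k)$.
\end{proof}

\begin{definition}[Malcolmson \cite{malcolmson}]
\label{def:syl}
A \emph{Sylvester rank function} on a unital $\F$-algebra $R$ assigns a nonnegative real number $\rk(A)$ to each matrix over $R$, so that:
\begin{enumerate}
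\item $\rk(1)=1$, and zero matrices have rank $0$;
\item $\rk(AB)\le\min\{\rk(A),\rk(B)\}$;
\item $\rk(A\oplus B)=\rk(A)+\rk(B)$;
\item $\rk\begin{pmatrix}A&C\\0&B\end{pmatrix}\ge\rk(A)+\rk(B)$.
\end{enumerate}
\end{definition}

Such a function is unchanged by invertible row and column operations and does not increase on submatrices. It is subadditive, because $A+B$ has the form $P(A\oplus B)Q$.

\begin{definition}
A \emph{representation} of $G$ consists of an algebra $R$ with a Sylvester rank function and a matrix $M$ over $R$ that fits $G$ and has $\min_v\rk(M_{vv})>0$. Its \emph{normalized rank} is $\rho=\rk/\min_v\rk(M_{vv})$. We define
\[
s(G)=\inf\rho(M),\qquad S(G)=\sup_n s(G^n)^{1/n},
\]
where the infimum is over all representations of $G$.
\end{definition}

Passing to an induced subgraph does not increase $s$. If only the algebras of $d\times d$ matrices over $\F$ are allowed, the infimum becomes the fractional Haemers bound $\mathcal H_f(G)$ of Blasiak \cite{blasiak} and Bukh and Cox \cite{bc}. That bound is multiplicative \cite{bc}, so
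\begin{equation}
\label{eq:Hf}
s(G)\le S(G)\le\mathcal H_f(G)\le\minrk(G).
\end{equation}

\section{Calculating the Capacity Relative to Haemers Graphs}
This section proves the following formula.

\begin{theorem}
\label{th:main}
For every finite field $\F$ and every graph $G$,
\[
\lim_{k\to\infty}\frac{\Theta(G\boxtimes W_k)}{k}=\lim_{k\to\infty}\bigl(\Theta(G\sqcup W_k)-k\bigr)=S(G).
\]
Moreover, $\sup_W\Theta(G\boxtimes W)/\minrk(W)=S(G)$.
\end{theorem}

The upper bound follows Haemers' argument. For the lower bound, we first show that every inequality $s(G)>\lambda$ has a finite algebraic certificate, and then turn the certificate into a code.

\subsection{The Upper Bound}
\begin{lemma}
\label{lem:upper}
For all $G$ and $k$, we have $\alpha(G\boxtimes W_k)\le k\,s(G)$.
\end{lemma}
\begin{proof}
Let $\{(v_i,(a_i,b_i)):1\le i\le m\}$ be independent, and take a representation $M$ of $G$. The matrix with entries $(a_i\cdot b_j)M_{v_iv_j}$ is diagonal, with diagonal entries $M_{v_iv_i}$, so its normalized rank is at least $m$. Expanding the dot product writes it as a sum of $k$ matrices $PMQ$, with $P$ and $Q$ over $\F$. Hence $m\le k\rho(M)$.
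\end{proof}

\subsection{From Rank Inequalities to Degenerations}
Take an indeterminate $x_{uv}$ for each ordered pair of vertices of $G$ that is not separated, including the pairs $u=v$. Let $X$ be the matrix with these entries and with zeros at the separated pairs. A \emph{linear matrix} is a matrix whose entries are homogeneous linear forms over $\F$ in the $x_{uv}$. Empty matrices are allowed and are treated as zero matrices.

\begin{definition}
A linear matrix $A$ \emph{degenerates} to a linear matrix $B$, written $A\dg B$, if there are matrices $P,Q$ over $\F[t,t^{-1}]$ with
\[
PAQ=B+O(t).
\]
Here $O(t)$ denotes terms containing only positive powers of $t$. If $B=PAQ$ with $P,Q$ over $\F$, we call $B$ a \emph{restriction} of $A$.
\end{definition}

Degeneration is compatible with direct sums. It is transitive: substitute a sufficiently high power of $t$ for $t$ in the first degeneration, and compose with the second. Rescaling the second block row by $t^{-1}$ and the second block column by $t$ gives
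\begin{equation}
\label{eq:tri}
\begin{pmatrix}A&C\\0&B\end{pmatrix}\dg A\oplus B .
\end{equation}
A matrix whose only nonzero entry is a multiple of one variable is a restriction of $X$, and $A+B$ is a restriction of $A\oplus B$. So every linear matrix $A$ is a restriction of $X^{\oplus c_A}$ for some positive integer $c_A$.

\begin{lemma}
\label{lem:extend}
Let $\rho$ be a nonnegative function on linear matrices that is additive under $\oplus$ and satisfies $\rho(A)\ge\rho(B)$ whenever $A\dg B$. If $\rho(x_{vv})\ge1$ for all $v$, then $\rho(X)\ge s(G)$.
\end{lemma}

The proof, in Appendix A, extends a multiple of $\rho$ to a Sylvester rank function. The next lemma is a separation argument, in the spirit of the description of rank functions as states on an ordered semigroup \cite{hl}.

\begin{lemma}
\label{lem:dual}
Let $0<\lambda<s(G)$ be rational. There are positive integers $k,m$ with $m>\lambda k$, and vertices $v_1,\dots,v_m$, not necessarily distinct, such that
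\begin{equation}
\label{eq:cert}
X^{\oplus k}\dg\operatorname{diag}(x_{v_1v_1},\dots,x_{v_mv_m}).
\end{equation}
\end{lemma}
\begin{proof}
Consider the following system, with one real unknown $\rho(A)$ for each linear matrix $A$:
\begin{enumerate}
\item[(i)] $\sum_i\rho(A_i)\ge\sum_j\rho(B_j)$ for all finite, possibly empty, lists with $\bigoplus_iA_i\dg\bigoplus_jB_j$;
\item[(ii)] $\rho(x_{vv})\ge1$ for all $v$;
\item[(iii)] $\rho(X)\le\lambda$.
\end{enumerate}
A solution of (i) is nonnegative, additive and monotone. By Lemma \ref{lem:extend}, the system has no solution.

We claim that some finite subsystem has no solution. Suppose otherwise. Given a finite subsystem, add (iii) and the inequalities $0\le\rho(A)\le c_A\rho(X)$ for $A=X$ and for each $A$ that occurs in it. These inequalities are of type (i). Solve the enlarged subsystem and set all other unknowns to zero. This gives a solution in the compact space $\prod_A[0,c_A\lambda]$. By compactness the whole system then has a solution, a contradiction.

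Apply Farkas' lemma to an infeasible finite subsystem and clear denominators. A sum of inequalities of type (i) is again of type (i). So we obtain lists with $\bigoplus_iA_i\dg\bigoplus_jB_j$, and nonnegative integers $k_0$ and $m_v$, such that
\[
\sum_i\rho(A_i)-\sum_j\rho(B_j)+\sum_vm_v\bigl(\rho(x_{vv})-1\bigr)+k_0\bigl(\lambda-\rho(X)\bigr)
\]
is identically a negative constant. The constant term gives $m_0:=\sum_vm_v>\lambda k_0$. The unknowns cancel, so the list of the $A_i$ together with $m_v$ copies of each $x_{vv}$ is a rearrangement of the list of the $B_j$ together with $k_0$ copies of $X$.

Put $Z=\bigoplus_jB_j$, and let $D$ be diagonal with $m_v$ entries $x_{vv}$ for each $v$. Then
\[
Z\oplus X^{\oplus k_0}\dg\Bigl(\bigoplus_iA_i\Bigr)\oplus D\dg Z\oplus D .
\]
Applying this $q$ times gives
\[
X^{\oplus(c_Z+qk_0)}\dg Z\oplus X^{\oplus qk_0}\dg Z\oplus D^{\oplus q}\dg D^{\oplus q}.
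\]
For large $q$ we have $qm_0>\lambda(c_Z+qk_0)$, as required.
\end{proof}

\subsection{From Degenerations to Codes}
A degeneration provides orthogonality only up to $O(t)$, while a code needs exact orthogonality in both directions. We first extract coefficients, as in the passage from border rank to rank \cite{bini}. Using many shifts of each vector makes the loss negligible, but gives exact zeros in one direction only. We then fix the total shift of a word, a device familiar from Sperner capacity \cite{gkv}, to get both directions.

\begin{lemma}
\label{lem:code}
Let $0<\lambda<s(G)$ be rational. There is a positive integer $d$ such that, for all sufficiently large $n$,
\[
\alpha(G^n\boxtimes W_{d^n})\ge(\lambda d)^n .
\]
\end{lemma}
\begin{proof}
Take $P,Q$ witnessing \eqref{eq:cert}. Index the rows and columns of $X^{\oplus k}$ by pairs $(v,c)$ with $1\le c\le k$. Define $p_i,q_j\in\F[t,t^{-1}]^k$ by
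\[
p_i=(P_{i,(v_i,c)})_c,\qquad q_j=(Q_{(v_j,c),j})_c .
\]
If $v_i$ and $v_j$ are not separated, the coefficient of $x_{v_iv_j}$ in entry $(i,j)$ of $PX^{\oplus k}Q$ is $p_i\cdot q_j$. For these pairs, therefore,
\begin{equation}
\label{eq:pq}
p_i\cdot q_j=\delta_{ij}+O(t).
\end{equation}

Choose a nonnegative integer $h$ so that all exponents of $t$ in the $p_i$ lie in $[-h,h]$. Since $m>\lambda k$, we can choose $\ell$ so large that $d=k(\ell+2h)$ satisfies $m\ell>\lambda d$. Let $E$ be the $d$-dimensional space of vectors in $\F[t,t^{-1}]^k$ whose exponents lie in $[-h,h+\ell-1]$.

A \emph{letter} is a pair $(i,r)$ with $1\le i\le m$ and $0\le r<\ell$, and $r$ is its \emph{level}. To this letter assign the vector $a_{i,r}=t^rp_i\in E$, and the linear functional $b_{i,r}$ that sends $p\in E$ to the coefficient of $t^r$ in $p\cdot q_i$. Identify $E$ and its dual with $\F^d$ by dual bases. Then $a_{i,r}\cdot b_{j,r'}$ is the coefficient of $t^{r'-r}$ in $p_i\cdot q_j$. By \eqref{eq:pq}, whenever $v_i$ and $v_j$ are not separated,
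\begin{equation}
\label{eq:levels}
a_{i,r}\cdot b_{j,r'}=
\begin{cases}
0& r'<r,\\
\delta_{ij}& r'=r.
\end{cases}
\end{equation}

There are $(m\ell)^n$ words of $n$ letters and at most $n\ell$ possible sums of levels. Choose a set $\mathcal C$ of at least $(m\ell)^n/(n\ell)$ words with the same sum. To a word $w=((i_1,r_1),\dots,(i_n,r_n))$ assign
\[
v_w=(v_{i_1},\dots,v_{i_n}),\qquad a_w=\bigotimes_{e=1}^na_{i_e,r_e},\qquad b_w=\bigotimes_{e=1}^nb_{i_e,r_e}.
\]
By \eqref{eq:levels} we have $a_w\cdot b_w=1$, so $(v_w,(a_w,b_w))$ is a vertex of $G^n\boxtimes W_{d^n}$.

Let $w\ne w'$ belong to $\mathcal C$, and suppose that $v_w$ and $v_{w'}$ are not separated. Then \eqref{eq:levels} applies in every position. If $r'_e<r_e$ for some $e$, the $e$th factor of $a_w\cdot b_{w'}$ is zero. Otherwise the equality of the sums forces $r'_e=r_e$ for all $e$. Then $i'_e\ne i_e$ for some $e$, and again a factor is zero. Thus $a_w\cdot b_{w'}=0$, and by symmetry $a_{w'}\cdot b_w=0$.

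The vertices assigned to $\mathcal C$ are therefore pairwise separated. Since $m\ell>\lambda d$, their number exceeds $(\lambda d)^n$ for large $n$.
\end{proof}

\subsection{Proof of the Formula}
\begin{proof}[Proof of Theorem \ref{th:main}]
Lemmas \ref{lem:W} and \ref{lem:upper} give $\alpha(G^j\boxtimes W_k^i)\le S(G)^jk^i$ for all $i,j\ge0$. Also,
\begin{equation}
\label{eq:binom}
\alpha\bigl((G\sqcup W_k)^n\bigr)=\sum_{j=0}^n\binom nj\alpha(G^j\boxtimes W_k^{n-j}).
\end{equation}
Hence $\Theta(G\boxtimes W_k)\le kS(G)$ and $\Theta(G\sqcup W_k)\le k+S(G)$ for every $k$.

For the lower bounds, fix $0<\mu<S(G)$. Choose $i$ and a rational $\lambda$ with $\mu^i<\lambda<s(G^i)$. Applying Lemma \ref{lem:code} to $G^i$, we find arbitrarily large $N$, each with an integer $d_N$, such that $\alpha(G^N\boxtimes W_{d_N})\ge\mu^Nd_N$. Fix such an $N$ and put $\nu=2^{-1/N}\mu$. For $k\ge d_N$ we have $\lfloor k/d_N\rfloor\ge k/(2d_N)$, so Lemma \ref{lem:W} gives
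\begin{equation}
\label{eq:onecopy}
\alpha(G^N\boxtimes W_k)\ge\nu^Nk .
\end{equation}
Multiplying this code by an independent set of size $k^{N-1}$ in $W_k^{N-1}$ shows that $\Theta(G\boxtimes W_k)\ge\nu k$.

For the union, let $j\le n/2$. Using \eqref{eq:onecopy} on $\lfloor j/N\rfloor$ disjoint groups of factors gives
\[
\alpha(G^j\boxtimes W_k^{n-j})\ge\nu^{N\lfloor j/N\rfloor}k^{n-j}\ge\min\{1,\nu^{-N}\}\,\nu^jk^{n-j}.
\]
If $k\ge\nu$, the terms with $j\le n/2$ make up at least half of the binomial expansion of $(\nu+k)^n$. By \eqref{eq:binom}, we get $\Theta(G\sqcup W_k)\ge k+\nu$ for all large $k$. Both limits follow, since $\nu$ can be arbitrarily close to $S(G)$.

Finally, a graph $W$ with $\minrk(W)=k$ satisfies $W\le W_k$, so $\Theta(G\boxtimes W)\le kS(G)$. Together with the first limit, this proves the last assertion.
\end{proof}

Combining the theorem with \eqref{eq:basic} gives the following bounds.

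\begin{corollary}
\label{cor:rel}
For all graphs $G$ and $H$,
\[
\frac{S(G)}{S(H)}\le\Theta^*(G|H)\le\alpha^*(G|H),\qquad S(G)\le\Theta^*(G)\le\alpha^*(G).
\]
\end{corollary}

\subsection{How Far the Haemers Bound Can Be Improved}
It was shown in \cite{adrsw} that no submultiplicative upper bound on $\alpha$ lies below $\vartheta$, other than $\vartheta$ itself. We now answer the same question for the Haemers bound. A \emph{spectral point} is a nonnegative graph parameter $f$ that is additive under $\sqcup$, multiplicative under $\boxtimes$, monotone under $\le$, and has $f(K_1)=1$.

\begin{theorem}[Zuiddam \cite{zuiddam}]
\label{th:zuiddam}
For every graph $H$, the capacity $\Theta(H)$ is the minimum of $f(H)$ over all spectral points $f$.
\end{theorem}

\begin{theorem}
\label{th:improve}
Let $\mathcal F$ be the set of graph parameters $f$ that are submultiplicative under $\boxtimes$ and satisfy $\alpha\le f\le\minrk$ on all graphs. Then $S(G)=\min_{f\in\mathcal F}f(G)$ for every $G$, and the minimum is attained by a spectral point.
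\end{theorem}
\begin{proof}
For $f\in\mathcal F$ we have $\Theta(G\boxtimes W_k)\le f(G)f(W_k)\le kf(G)$. So $f(G)\ge S(G)$ by Theorem \ref{th:main}.

Conversely, Theorems \ref{th:main} and \ref{th:zuiddam} give spectral points $f_k$ with $f_k(G)f_k(W_k)\le kS(G)$. Since $f_k(W_k)\ge k$ and $f_k(G)\ge1$, we have $f_k(G)\le S(G)$ and $f_k(W_k)\le kS(G)$. Lemma \ref{lem:W} then gives $f_k(W_d)\le2dS(G)$ for $d\le k$.

There are countably many graphs up to isomorphism, and $1\le f_k(H)\le|V(H)|$ for each of them. So a subsequence of the $f_k$ converges pointwise to a spectral point $f$, with $f(G)\le S(G)$ and $f(W_d)\le2dS(G)$ for all $d$. If $\minrk(H)=r$, then $H^n\le W_{r^n}$, so $f(H)^n\le2r^nS(G)$ for all $n$. Hence $f(H)\le r$, and $f\in\mathcal F$.
\end{proof}

\section{Sufficient Conditions for Reaching the Fractional Packing Number}
\label{sec:tight}
By Corollary \ref{cor:rel}, it is enough to prove $s(G)\ge\alpha^*(G)$ from the axioms of Definition \ref{def:syl}. No further codes need to be constructed.

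\subsection{The Index Coding Bound}
\begin{definition}[Blasiak, Kleinberg and Lubetzky \cite{bkl}]
Let $V=V(G)$. The number $b_2(G)$ is the minimum of $Y(\emptyset)$ over all nonnegative submodular functions $Y$ on the subsets of $V$ such that:
\begin{enumerate}
\item $Y(V)\ge|V|$;
\item $0\le Y(T\cup\{v\})-Y(T)\le1$ for all $T$ and $v$;
\item $Y(T\cup\{v\})=Y(T)$ whenever $T$ contains all neighbors of $v$.
\end{enumerate}
\end{definition}

This is the lower bound that Shannon's entropy inequalities give on the broadcast rate of index coding with side information graph $G$. We first show that representations obey similar inequalities. Related derivations of rank inequalities, from tensor products of matroids, appear in \cite{berczi}.

\begin{lemma}
\label{lem:poly}
Given a representation $M$ of $G$, let $r(T)$ be the normalized rank of the submatrix formed by the columns in $T$. Then $r(\emptyset)=0$, the function $r$ is monotone and submodular, and
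\begin{equation}
\label{eq:step}
r(T\cup\{v\})\ge r(T)+1\qquad\text{if $v$ is separated from every vertex of $T$.}
\end{equation}
\end{lemma}
\begin{proof}
Monotonicity is clear. For sets $T_1,T_2$, let $A,B,C$ be the column blocks of $T_1\setminus T_2$, $T_2\setminus T_1$ and $T_1\cap T_2$. Adding the second block row to the first, and then subtracting the second block column from the fourth, transforms
\[
\begin{pmatrix}A&C&0&0\\0&0&B&C\end{pmatrix}
\quad\text{into}\quad
\begin{pmatrix}A&C&B&0\\0&0&B&C\end{pmatrix}.
\]
The first matrix has normalized rank $r(T_1)+r(T_2)$. The second is block triangular, with diagonal blocks $(A\ C\ B)$ and $C$. This proves submodularity.

In \eqref{eq:step}, row $v$ vanishes on the columns in $T$. So the columns in $T\cup\{v\}$ form a block triangular matrix. One diagonal block has normalized rank $r(T)$, and the other is $M_{vv}$.
\end{proof}

\begin{theorem}
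\label{th:index}
Every graph $G$ satisfies $b_2(G)\le s(G)\le S(G)\le\Theta^*(G)$. In particular, if $b_2(G)=\alpha^*(G)$, then
\[
\Theta^*(G)=\lim_{k\to\infty}\frac{\Theta(G\boxtimes W_k)}{\Theta(W_k)}=\alpha^*(G).
\]
\end{theorem}
\begin{proof}
Only the first inequality remains to be shown. Take a representation $M$ and its function $r$, and put
\[
r'(T)=\min_{U\subseteq T}\bigl(r(U)+|T|-|U|\bigr).
\]
Taking the union and the intersection of two minimizing sets shows that $r'$ is submodular. For $v\notin T$,
\[
r'(T\cup\{v\})=\min\Bigl\{r'(T)+1,\ \min_{U\subseteq T}\bigl(r(U\cup\{v\})+|T|-|U|\bigr)\Bigr\}.
\]
So $r'(T\cup\{v\})-r'(T)$ lies in $[0,1]$, and by \eqref{eq:step} it equals $1$ when $v$ has no neighbor in $T$. It follows that $Y(T)=|T|+r'(V\setminus T)$ is feasible for $b_2(G)$. Its value is $Y(\emptyset)=r'(V)\le r(V)=\rho(M)$.
\end{proof}

\begin{remark}
The condition $b_2=\alpha^*$ holds for perfect graphs, cycles and complements of cycles \cite{bkl}. In the equivalent language of guessing games, Baber et al.\ \cite{baber} report a numerical verification for all graphs on at most nine vertices. None of our proofs relies on that computation.
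\end{remark}

The next example shows that the full gain is possible even when $\alpha=\Theta=\vartheta$. Its index coding rate was calculated in \cite{bkl}, and we give a direct argument for the bound we need.

\begin{theorem}
The Petersen graph, for which $\alpha=\Theta=\vartheta=4$ \cite{lovasz}, has $\Theta^*=\alpha^*=5$.
\end{theorem}
\begin{proof}
Summing the edge constraints gives $\alpha^*\le5$, so it suffices to show that $r(V)\ge5$ in Lemma \ref{lem:poly}. The vertices are the two-element subsets of $\{1,\dots,5\}$, and disjoint subsets are adjacent. By averaging, we may assume that $r$ is invariant under permutations of $\{1,\dots,5\}$. Put
\begin{align*}
A&=\{14,15,23,24,25,45\},& H&=\{13,14,15,23,24,25\},\\
B&=\{14,23,24,35,45\},& B'&=\{15,23,24,35,45\},\\
P&=\{14,23,45\},& P'&=\{13,23,45\}.
\end{align*}
The permutation $(2\,3\,5\,4)$ sends $B'$ to $B$, and $(2\,5)(3\,4)$ sends $P$ to $P'$.

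We have $A\cup B\supseteq B'\cup\{25\}$ and $A\cap B=P\cup\{24\}$. The vertex $25$ is separated from all of $B'$, and $24$ from all of $P$. Hence $r(A)+r(B)\ge r(B')+r(P)+2$, that is, $r(A)\ge r(P)+2$.

Next, $H\cup P'\supseteq A$, and $H\cap P'=\{13,23\}$ is independent. Hence
\[
r(H)+r(P')\ge r(A)+2\ge r(P)+4,
\]
so $r(H)\ge4$. Finally, $12$ is separated from all of $H$, so $r(V)\ge5$.
\end{proof}

\subsection{Coherent Graphs and Cubic Graphs}
\begin{definition}
A graph is \emph{coherent} if it has a vertex ordering and a proper coloring such that, for each vertex, all of its earlier neighbors have the same color.
\end{definition}

This says that some acyclic orientation has directed local chromatic number at most two, in the sense of K\"orner, Pilotto and Simonyi \cite{kps}. The color differences used below come from their bound on Sperner capacity.

Induced subgraphs of coherent graphs are coherent. Every cycle $v_1\dots v_n$ with $n\ge4$ is coherent: give $v_1$ and $v_{n-1}$ one color, and every other vertex its own color. A graph with a homomorphism to a coherent graph is also coherent, since its vertices can be ordered and colored according to their images.

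\begin{theorem}
\label{th:coherent}
Every coherent graph $G$ satisfies $s(G)=S(G)=\Theta^*(G)=\alpha^*(G)\ge|V(G)|/2$. In particular, this holds for all graphs homomorphic to $C_5$.
\end{theorem}
\begin{proof}
Take a representation $M$. Choose an extension of $\F$ with more elements than there are colors, say of degree $e$, and realize it as a field of $e\times e$ matrices over $\F$. Identify the colors with distinct elements of this field. Let $\gamma_u$ be the color of $u$, and let $\beta_u$ be the color of its earlier neighbors. If there are none, take any $\beta_u\ne\gamma_u$.

The block matrix with blocks $M_{uv}(\gamma_v-\beta_u)$ is block upper triangular, and each $\gamma_u-\beta_u$ is invertible. So its normalized rank is at least $e|V(G)|$. It equals
\[
(M\otimes I_e)\operatorname{diag}(\gamma_v)-\operatorname{diag}(\beta_u)(M\otimes I_e),
\]
so its normalized rank is at most $2e\rho(M)$. Hence $\rho(M)\ge|V(G)|/2$. The same argument applies to every principal submatrix of $M$.

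A coherent graph has no triangle, as one sees from the last vertex of a triangle. Its cliques are therefore vertices and edges, and the program for $\alpha^*$ has an optimal solution with values in $\{0,\frac12,1\}$ \cite{nt}. Let $V_1$ and $V_{1/2}$ be the vertices of weight $1$ and $\frac12$. The vertices of $V_1$ are isolated in the subgraph induced by $V_1\cup V_{1/2}$. Thus
\[
\rho(M)\ge|V_1|+\tfrac12|V_{1/2}|=\alpha^*(G).
\]
Corollary \ref{cor:rel} gives the equalities. The constant weight $\frac12$ gives the last inequality.
\end{proof}

\begin{theorem}
Let $G$ be a $2$-connected graph on $n$ vertices with maximum degree at most three. Let $g\ge2$ be an integer, and let $c$ be the number of odd cycles in $G$ of length less than $2g$. Then
\[
\Theta^*(G)\ge s(G)\ge\frac12\Bigl(n-2-c-\frac{2n}{g}\Bigr).
\]
Consequently, with probability tending to one, a uniformly random cubic graph on $n$ vertices satisfies
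\[
\Theta^*(G)=(1-o(1))\alpha^*(G)=(1-o(1))\frac n2,\qquad \Theta(G)\le\vartheta(G)\le0.486\,n .
\]
\end{theorem}
\begin{proof}
A $2$-connected graph has an ordering in which every vertex except the first and the last has both an earlier and a later neighbor \cite{lec}. Delete these two vertices, and one vertex from each odd cycle of length less than $2g$. In the remaining graph $G_1$, each vertex has at most two earlier and at most two later neighbors.

Define a multigraph $J(G_1)$ on the same vertices. For each vertex $v$ with two earlier neighbors, join those neighbors by an edge labeled $v$. All degrees in $J(G_1)$ are at most two. A component with $m>g$ vertices can be cut into pieces of at most $g$ vertices by removing at most $\lceil m/g\rceil\le2m/g$ edges. Do this for all such components, and delete the labels of the removed edges from $G_1$. The resulting graph $G_2$ has at least $n-2-c-2n/g$ vertices, and each component of $J(G_2)$ has at most $g$ vertices.

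Color $G_2$ by the components of $J(G_2)$. The earlier neighbors of each vertex get the same color. Two vertices of one color are joined in $G_2$ by a walk of even length at most $2g-2$, so an edge between them would give an odd cycle of length less than $2g$. The coloring is therefore proper, and $G_2$ is coherent. Theorem \ref{th:coherent} gives $s(G)\ge s(G_2)\ge|V(G_2)|/2$.

A random cubic graph is $2$-connected with probability tending to one, and its expected number of cycles of any fixed length is bounded \cite{wormald}. Letting $g$ grow slowly gives $\Theta^*(G)\ge(1-o(1))n/2$, while the edge constraints give $\alpha^*(G)\le n/2$. With probability tending to one, the least eigenvalue $\tau$ is at least $-2\sqrt2-o(1)$ \cite{friedman}. Lov\'asz's bound $\vartheta(G)\le-n\tau/(3-\tau)$ \cite{lovasz} gives the last claim.
\end{proof}

\subsection{Relative Capacity of Two Cycles}
\begin{theorem}[Taziki \cite{taziki}]
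Let $n,m\ge4$. If $m$ is even, or if $n$ and $m$ are odd with $n\le m$, then $\alpha^*(C_n|C_m)=n/m$. Otherwise $\alpha^*(C_n|C_m)=n/(m-1)$.
\end{theorem}

\begin{corollary}
For $n,m\ge4$, we have $\Theta^*(C_n|C_m)=\alpha^*(C_n|C_m)$ if and only if $m$ is even, or $n$ and $m$ are odd with $n\le m$.
\end{corollary}
\begin{proof}
Theorem \ref{th:coherent} gives $S(C_n)=n/2$. So $\Theta^*(C_n|C_m)\ge n/m$ by Corollary \ref{cor:rel}, which proves equality in the stated cases.

In the other cases $m=2r+1$ with $r\ge2$. Since $\alpha(C_m^2)=r^2+\lfloor r/2\rfloor$ \cite{hales}, we have $\Theta(C_m)>r$. Using \eqref{eq:basic} and $\Theta(C_m\boxtimes W)\ge\Theta(C_m)\Theta(W)$, we obtain
\[
\Theta^*(C_n|C_m)\le\frac{n/2}{\Theta(C_m)}<\frac n{m-1}.\qedhere
\]
\end{proof}

\section{Open Problems and Future Directions}
\label{sec:open}
The main remaining question is whether $\Theta^*(G)=\alpha^*(G)$ for every graph. A test case is the $5$-regular Clebsch graph. It has $16$ vertices and no triangle, so $\alpha^*=8$. Its adjacency matrix $A$ has eigenvalues $5$, $1$ and $-3$, with multiplicities $1$, $10$ and $5$. The integer matrix $I-A$ fits the graph and has rank $6$, so \eqref{eq:Hf} gives $S\le6$ over every finite field. The eigenvalue bound also gives $\vartheta\le6$. Hence a proof that $\Theta^*>6$ needs an auxiliary graph whose capacity is bounded by some other method.

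A second question is whether $s$ is multiplicative. If it is, the regularization in Theorem \ref{th:main} can be removed. Finally, we have not determined $\Theta^*(C_n|C_m)$ for odd $n>m\ge5$. We have only shown that it is smaller than the relative fractional packing number.

\newpage
\section*{Appendix A}
\subsection*{Extending a Rank Function from Linear Matrices}

\begin{proof}[Proof of Lemma \ref{lem:extend}]
A zero matrix $Z$ restricts to $Z\oplus Z$, so $\rho(Z)=0$. Also $\rho(A+B)\le\rho(A)+\rho(B)$. Let $\xi$ be the row listing all the variables, and put $\kappa=\max\{\rho(\xi),\rho(\xi^{\mathsf T})\}\ge1$. Every row of linear forms is a restriction of $\xi$, and every column is a restriction of $\xi^{\mathsf T}$. So deleting one row or one column decreases $\rho$ by at most $\kappa$.

Let $L$ be the space of linear forms, and let $R=\F\oplus L$ be the algebra in which any product of two elements of $L$ is zero. Write a matrix over $R$ as $A=A_0+A_1$, with $A_0$ over $\F$ and $A_1$ linear. Let the rows of $J_A$ be a basis of the left kernel of $A_0$, and let the columns of $K_A$ be a basis of its right kernel. Define
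\[
\widehat A=J_AA_1K_A,\qquad \sigma(A)=2\kappa\rank(A_0)+\rho(\widehat A).
\]
The value $\sigma(A)$ does not depend on the choice of bases, and it equals $\rho(A)$ when $A$ is linear. We claim that $\sigma/(2\kappa)$ is a Sylvester rank function. Axioms 1 and 3 are immediate.

\textbf{Axiom 2.} Let $C=AB$, so that $C_0=A_0B_0$ and $C_1=A_1B_0+A_0B_1$. Put $e=\rank(A_0)-\rank(C_0)\ge0$. We may take $J_C$ to consist of $J_A$ and $e$ further rows. Deleting those rows from $\widehat C$ leaves
\[
J_AC_1K_C=J_AA_1B_0K_C .
\]
The columns of $B_0K_C$ lie in the right kernel of $A_0$, so this matrix is a restriction of $\widehat A$. Thus $\rho(\widehat C)\le\rho(\widehat A)+\kappa e$, and $\sigma(C)\le\sigma(A)$. Exchanging the roles of rows and columns gives $\sigma(C)\le\sigma(B)$. In particular, invertible row and column operations over $R$ preserve $\sigma$.

\textbf{Axiom 4.} Let $T=\begin{pmatrix}A&C\\0&B\end{pmatrix}$. Every element of $R$ outside $L$ is a unit. So Gaussian elimination brings each of $A$ and $B$ to the direct sum of an identity matrix and a linear matrix. The identity blocks can be used to clear the corresponding rows and columns of $C$, and they then split off as direct summands. We may therefore assume that $A$ and $B$ are linear.

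Put $e=\rank(T_0)$. Completing $J_T$ and $K_T$ to invertible matrices requires $e$ rows and $e$ columns. Hence $\rho(\widehat T)\ge\rho(T_1)-2\kappa e$. By \eqref{eq:tri},
\[
\sigma(T)\ge\rho(T_1)\ge\rho(A)+\rho(B)=\sigma(A)+\sigma(B).
\]

This proves the claim. The matrix $X$ over $R$ is now a representation of $G$, so
\[
s(G)\le\frac{\sigma(X)}{\min_v\sigma(x_{vv})}\le\rho(X).\qedhere
\]
\end{proof}

\end{document}
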